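\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{Pivotal sequential tests for a new mixture component: detecting radiological anomalies without a background survey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential detection of a new component in a stream whose normal regime is a mixture of $k$ unknown distributions. The number $k$ is known, and the mixing weights may change arbitrarily over time, provided that they do not react to the data. This models a radiation detector moving through unsurveyed terrain. Although the data are not exchangeable, we construct a randomized rule whose false alarms are independent and have probability exactly $\alpha$ under every such regime.

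We then determine what can be detected as $\alpha\to0$, for records made of finitely many i.i.d.\ stretches with lengths of order $\log(1/\alpha)$. Rules that only bound the false-alarm probability have a sharp threshold, given by the Kullback--Leibler distance to the $k$-component mixtures. Pivotal rules have a sharp threshold given by the distance to the laws of rank at most $k$, and our rule attains it. The main tool applies to any multinomial hypothesis: the best error exponent of an exactly similar test is the distance to the Zariski closure of the hypothesis.

\bigskip
\noindent Key words: sequential testing, similar tests, mixture models, Zariski closure, anomaly detection
\end{abstract}

\section{Introduction}

\subsection{Finding anomalies in an unknown background}

\citet{mars} monitor the energies of gamma rays with windowed Kolmogorov--Smirnov (KS) statistics. Much of the appeal of their rule is that it is calibrated like a test based on a pivotal quantity: the threshold does not depend on the distribution of the data. This rests on knowing the background spectrum at the detector's position, which they obtain from a survey lasting several weeks. Their discussion names two further obstacles. Benign radioactive cargo sets off the alarm, and overdispersed counts invalidate their false-alarm bound as stated.

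These difficulties can be put in one model. Natural background and benign cargo are commonly described as mixtures of a few fixed spectra, in proportions that change as the detector moves or the traffic passes. Random fluctuation of the proportions also produces overdispersion. An anomaly is then a new component of the mixture. We ask how quickly it can be found when neither the benign spectra nor their proportions are known, and whether the rule that finds it can still be pivotal.

We assume that the number $k$ of benign spectra is known and that the proportions do not react to the measured energies. The spectra are otherwise arbitrary. There are three main results.
\begin{enumerate}
\item There is a rule whose alarms, in the absence of an anomaly, are independent Bernoulli($\alpha$) variables. Its run length is exactly geometric, whatever the spectra, the proportions and the photon counts (Theorem~\ref{thm:main}).
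\item For records made of finitely many i.i.d.\ stretches, we find the first-order detection threshold as $\alpha\to0$, both for pivotal rules and for rules that only bound their false alarms (Theorems~\ref{thm:main} and~\ref{thm:valid}). The same rule attains the pivotal threshold for all such records. Under the conditions of Corollary~\ref{cor:oracle}, which include a long and varied history, it is as fast to first order as an observer who is told the benign spectra.
\item For any hypothesis about finitely many multinomial samples, tests of exactly constant size can attain the Kullback--Leibler distance to the Zariski closure of the hypothesis as their error exponent, and no more (Theorem~\ref{thm:exact}). For a hypothesis defined by polynomial equations, exactness therefore costs nothing to first order.
\end{enumerate}
The false-alarm statements hold in finite samples. The detection statements are limits in probability, and the pivotal rule is an existence construction for which we give no rate of convergence.

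\subsection{Outline}

Section 2 sets out the model and reviews earlier work. Section 3 builds the stopping rules and states their properties. Section 4 applies them to a source that appears in a varying background, and Section 5 discusses limitations. All proofs are in the appendix.

\section{Background on detection without a survey}

\subsection{The assumed model}

At step $t$ the detector records $N_t$ photons, with energies $y_t=(y_{t,1},\dots,y_{t,N_t})$ in $\Omega=[0,1]$. The spectrum at that step is a probability measure $F_t$. We call the sequence $(N_t,F_t)_{t\ge1}$ the \emph{environment}. It may be deterministic, or random with any dependence over time. Given the whole environment, the energies are independent and $y_{t,i}\sim F_t$. The null hypothesis is
\[
H_k:\qquad F_t=\sum_{a=1}^k w_{t,a}\,G_a\quad\text{for all }t,
\]
for some unknown probability measures $G_1,\dots,G_k$ and unknown probability vectors $w_t$. The counts are unrestricted, so the sensitivity of the detector plays no role.

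A \emph{rule} computes an alarm indicator $a_t\in\{0,1\}$ from the data up to step $t$ and independent randomization. Fix $0<\alpha\le1/10$ and put $\ell=\log(1/\alpha)$. A rule is \emph{valid} if $\PP(a_t=1)\le\alpha$ for every $t$ and every environment in $H_k$. It is \emph{pivotal} if, in addition, $\PP(a_t=1)$ is the same for all environments in $H_k$ with the same counts. Unless stated otherwise, limits are taken as $\alpha\to0$.

\paragraph{Scenarios.}
We describe what the detector encounters by a \emph{scenario} with $Q$ consecutive stretches, some before the change and some after it. Stretch $q$ has a duration $\theta_q>0$, a count distribution $\pi_q$, and for each $m\ge1$ an exchangeable law $P_{q,m}$ on $\Omega^m$. A steady spectrum gives $P_{q,m}=F^{\otimes m}$, and a fluctuating one gives $P_{q,m}=\EE F_t^{\otimes m}$. Each pair $g=(q,m)$ with $m\ge1$ and $\pi_q(m)>0$ is a \emph{group}, with count $m_g=m$ and weight $\lambda_g=\theta_q\pi_q(m)$. We assume that there is at least one group.

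The \emph{bins of level $d$} are the $2^d$ dyadic intervals of $\Omega$. The data \emph{follow} the scenario if there are steps $s_0<\dots<s_Q$, depending on $\alpha$, such that $(s_q-s_{q-1})/\ell\to\theta_q$ and
\[
\ell^{-1}\,\#\{t\in(s_{q-1},s_q]:\ N_t=m,\ y_t\in B\}\ \to\ \lambda_gP_g(B)\quad\text{in probability}
\]
for each group $g=(q,m)$ and each product $B$ of bins. The basic example is the \emph{independent version}. In it $s_0=0$ and the steps are independent, and in stretch $q$ we have $N_t\sim\pi_q$ and $y_t\sim P_{q,N_t}$.

\paragraph{Two information numbers.}
Consider families $R=(R_g)$ of probability laws, with $R_g$ on $\Omega^{m_g}$. Let $\cR_+$ consist of the families that the null can produce:
\begin{equation}\label{eq:mix}
R_g=\int\Big(\sum_{a=1}^kw_aG_a\Big)^{\otimes m_g}\,\Pi_g(dw),
\end{equation}
for common spectra $G_1,\dots,G_k$ and arbitrary laws $\Pi_g$ on the simplex.

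A \emph{section} of $R_g$ is a measure $B\mapsto R_g(B_1\times\dots\times B\times\dots\times B_{m_g})$ on $\Omega$, obtained by fixing Borel sets in all coordinates but one. The \emph{rank} of a family is the dimension of the span of all its sections. Let $\cR$ consist of the families of rank at most $k$, so that $\cR_+\subset\cR$. The same definitions apply to binned laws. There, rank at most $k$ means that all minors of order $k+1$ of a matrix of cell probabilities vanish. Define
\[
\cI_+=\min_{R\in\cR_+}\sum_g\lambda_g\KL(P_g\|R_g),
\qquad
\cI=\min_{R\in\cR}\sum_g\lambda_g\KL(P_g\|R_g).
\]
Both minima are attained (Lemma~\ref{lem:compact}), and $\cI\le\cI_+$.

\subsection{Connections with previous work}

\paragraph{Characterizing the background.}
Mixture representations of gamma-ray backgrounds are fitted to training data in applied work such as \citet{bilton}. \citet{kwon} estimate the number of components of a nonparametric mixture from the rank of the joint law of two observations. We use the same algebraic fact, but need error control in finite samples and under arbitrarily varying weights.

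\paragraph{Detecting a change.}
If the pre-change data are i.i.d.\ with an unknown law, which is the case $k=1$, exchangeability supplies exact pivots in the form of sequential ranks or conformal $p$-values \citep{gordon,vovk}. \citet{bhatt} prove first-order optimality of conformal methods for late changepoints. \citet{saha} obtain first-order optimal conservative rules when both the pre- and post-change laws are unknown. These results assume one fixed pre-change law. For $k\ge2$ the null has a new nuisance parameter at every step, and its data need not be exchangeable. Our lower bounds use the change-of-measure argument of \citet{lai}.

\paragraph{Exact tests.}
A test is \emph{similar} if its rejection probability is constant on the null. The classical construction conditions on a sufficient statistic \citep{diaconis}, and such tests can have optimal exponents \citep{bahadur}. \citet{linnik} studied the existence of similar tests beyond that construction, and \citet{mccormack} relates unbiased multinomial tests to separating polynomials. \citet{hoeffding} found the optimal exponent for multinomial tests whose size is only bounded. We are not aware of an earlier result giving the optimal exponent of similar tests for a general multinomial hypothesis.

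Our proof uses the positivity theorem of \citet{polya} in the way that it is used for Bernoulli factories \citep{nacu}. It also reuses one auxiliary sample for a whole product, an idea related to the catalytic inequalities of \citet{fritz}.

\section{Stopping rules for a new component}

\subsection{A windowed likelihood-ratio statistic}\label{sec:glr}

If an upper bound on false alarms is all that is wanted, Hoeffding's approach gives an explicit rule. Put $d=\lceil\frac12\sqrt{\log_2\ell}\,\rceil$ and $h=\lceil\ell/d\rceil$. At step $t$, divide the last $d^2h$ steps into $d^2$ windows of length $h$. Group the available steps by window and by count, keeping the counts $1,\dots,d$, and bin the energies at level $d$. Let group $g$ have $n_g$ steps and empirical law $\hat p_g$. The rule raises an alarm when
\begin{equation}\label{eq:glr}
W_t:=\min_r\sum_gn_g\KL(\hat p_g\|r_g)\ \ge\ \ell+d^32^{d^2}\log(h+1),
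\end{equation}
where $r$ ranges over the binned families of the form \eqref{eq:mix}. The threshold is $(1+o(1))\ell$. Theorem~\ref{thm:valid} shows that this rule is valid and first-order optimal. It does not tell the observer what the actual rate of false alarms is.

\subsection{Exact tests for binned counts}

Exact pivots do exist under $H_k$. Take $k+1$ steps $t_0,\dots,t_k$ with at least two photons each, and disjoint bins $B_0,\dots,B_k$. The product
\[
\det\big[\mathbf 1\{y_{t_i,1}\in B_j\}\big]_{i,j}\cdot\det\big[\mathbf 1\{y_{t_i,2}\in B_j\}\big]_{i,j}
\]
lies in $\{-1,0,1\}$ and has mean $(\det[F_{t_i}(B_j)])^2$, an identity used by \citet{kong} in another setting. Under $H_k$ the mean is zero, so a nonzero value is a fair sign. A test based on such signs discards most of the data. The next theorem shows that exactness does not require this loss.

Suppose that we observe finitely many independent samples. Sample $g$ consists of $n_g$ i.i.d.\ draws from a law on a finite alphabet, and has empirical law $\hat p_g$. The parameter space $\Delta$ is a product of simplices, which we equip with the maximum norm. Let $\cM\subset\Delta$ be any nonempty hypothesis. Its \emph{Zariski closure} $Z$ is the set of points of $\Delta$ at which every polynomial that vanishes on $\cM$ also vanishes. Fix weights $\lambda_g>0$ and put
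\[
J(p)=\min_{r\in Z}\sum_g\lambda_g\KL(p_g\|r_g).
\]
This function is lower semicontinuous. A \emph{test} is a function of the data with values in $[0,1]$, the probability of rejection.

\begin{theorem}\label{thm:exact}
\textup{(a)} There are tests $\varphi=\varphi_{\alpha,n}(\hat p)$ such that
\[
\EE_r\varphi=\alpha\qquad\text{for all }r\in Z,\text{ all }\alpha\text{ and all sample sizes }n,
\]
with the following property. For every compact $\cK\subset\{J>1\}$, we have $\varphi\to1$ uniformly over sample sizes $n_g\ge\lambda_g\ell$ and data with $\hat p\in\cK$. In particular, if $n_g\ge\lambda_g\ell$, the power tends to one at every $p$ with $J(p)>1$.

\textup{(b)} If $n_g/\ell\to\lambda_g$ and $J(p)<1$, then any tests whose rejection probability equals $\alpha$ throughout $\cM$ have power tending to zero at $p$.
\end{theorem}

The proof starts from an efficient conservative test and adds an unbiased estimate of the size that it leaves unused. The difficulty is to keep the sum in $[0,1]$ while spending only $o(\ell)$ observations on the correction.

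Exactness has a useful consequence here. A test that depends only on the counts, and has constant size for i.i.d.\ data over a convex set of laws, keeps that size when the law varies within the set from one observation to the next (Lemma~\ref{lem:polar}). This is how we handle the changing weights.

\subsection{The proposed test}

To make successive alarms independent, we use each step in at most one test. A sparse pilot sample decides when the unused steps hold enough evidence to be worth spending.

A \emph{design} consists of a level $d$, a rational margin $\eta>0$, and finitely many groups $g$. Each group has a count $m_g\ge1$, a rational weight $\lambda_g>0$, and a closed interval $E_g\subset[0,\infty)$ with rational endpoints. Groups with the same count have disjoint intervals. At step $t$, group $g$ contains the steps $s$ with
\[
N_s=m_g\qquad\text{and}\qquad (t-s)/\ell\in E_g .
\]
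After binning at level $d$, each of these steps is one observation on an alphabet of size $2^{dm_g}$. The binned families of rank at most $k$ form a Zariski closed set $Z$. Theorem~\ref{thm:exact} therefore gives the design a function $J$ and a test $\varphi$.

Fix an enumeration of the designs. Rule number $j$ uses the first $j$ of them. Let $L$ be the least integer larger than $\ell\max_g\max E_g$ for all of these designs. The rule acts as follows at step $t$.
\begin{enumerate}
\item Mark the step as a \emph{pilot} with probability $\ell^{-1/2}$, independently of everything else.
\item Call a design \emph{ready} if each of its groups contains a pilot and at least $\lambda_g\ell$ non-pilot steps, and the family of empirical laws of the pilots is at distance at least $2\eta$ from $\{J\le1\}$.
\item If some design is ready and no trial was held in $(t-L,t)$, hold a \emph{trial}. Apply the test of the first ready design to its non-pilot steps, and raise an alarm with probability $\varphi$.
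\item Otherwise, raise an alarm with probability $\alpha$.
\end{enumerate}
Define
\begin{equation}\label{eq:eps}
\epsilon_j(\alpha)=\alpha L+\sup\,\PP\big(\text{a trial is held in }(n-L,n]\text{ and raises no alarm}\big),
\end{equation}
where the supremum is over $n$ and over all fixed data sequences. Lemma~\ref{lem:pilot} shows that $\epsilon_j(\alpha)\to0$ for each $j$. The \emph{proposed rule} takes the largest $j\le\ell$ with $\epsilon_j(\alpha)\le1/j$, or $j=1$ if there is none. Thus $j\to\infty$ and $\epsilon_j(\alpha)\to0$. The rule depends only on $k$ and $\alpha$.

\subsection{Properties of the proposed test}

\begin{theorem}\label{thm:main}
\textup{(a)} If the spectra $F_t$ span a space of dimension at most $k$, and in particular under $H_k$, the alarms $a_1,a_2,\dots$ of the proposed rule are independent Bernoulli\textup{($\alpha$)} variables.

\textup{(b)} Suppose that the data follow a scenario with $\cI>1$, and that $H_k$ holds up to a step $v<s_Q$, which may depend on $\alpha$. Then the proposed rule raises an alarm in $(v,s_Q]$ with probability tending to one.

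\textup{(c)} In the independent version of a scenario with $\cI<1$, any pivotal rules raise an alarm in $(0,s_Q]$ with probability tending to zero.
\end{theorem}

By part (a), the mean run length is $1/\alpha$, and the number of false alarms in $T$ steps is Binomial$(T,\alpha)$. The pre-change stretches enter $\cI$ in the same way as the later ones. Parts (b) and (c) therefore also give the exact first-order cost of having only a short history from which to learn the background.

\begin{theorem}\label{thm:valid}
The rule \eqref{eq:glr} is valid. If the data follow a scenario with $\cI_+>1$, it raises an alarm at step $s_Q$ with probability tending to one. In the independent version of a scenario with $\cI_+<1$, any valid rules raise an alarm in $(0,s_Q]$ with probability tending to zero.
\end{theorem}

The price of being pivotal is thus exactly the passage from $\cI_+$ to $\cI$. A pivotal rule can use the linear relations among the benign spectra, but not the signs of the weights.

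The two numbers can differ. Take four distinct energies $x_q$, indexed by $q$ modulo $4$, and four stretches with steady spectra $F_q=\frac12(\delta_{x_q}+\delta_{x_{q+1}})$; this is the example in \citet{cohen}. The spectra span three dimensions. In any mixture representation, each $q$ requires a component that charges $x_q$ and is supported on $\{x_q,x_{q+1}\}$, and these four components are distinct. So $\cI=0<\cI_+$ for $k=3$. The next section gives a natural situation in which nothing is lost.

\section{Application to detecting radiological anomalies}

Suppose that the benign spectra $G_1,\dots,G_k$ are linearly independent, with span $V$. Let the counts be i.i.d., with mean $\mu<\infty$ and $\PP(N_t\ge2)>0$. Up to the changepoint $v$, let the weights $w_t$ be i.i.d.\ and independent of the counts, with $\EE[w_tw_t^{\top}]$ nonsingular. After the change the spectrum is a fixed $F_c\notin V$. Let $G^*$ minimize $\KL(F_c\|G)$ over the probability measures $G\in V$, and let $I\in(0,\infty]$ be the minimum. Write $\tau$ for the time of the first alarm after $v$.

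\begin{corollary}\label{cor:oracle}
In this setting, suppose that $v/\ell\to\infty$. Then the proposed rule satisfies
\[
\frac{\tau-v}{\log(1/\alpha)}\ \to\ \frac1{\mu I}\qquad\text{in probability.}
\]
Suppose also that $G^*$ is a mixture of $G_1,\dots,G_k$. Consider any rules that know $G_1,\dots,G_k$, $F_c$ and $v$, and satisfy $\PP(a_t=1)\le\alpha$ for all environments made of mixtures of these particular spectra. Then $\PP(\tau-v\le\theta\ell)\to0$ for every $\theta<1/(\mu I)$.
\end{corollary}

The condition on $G^*$ holds for weak sources. Let $F_c=(1-\beta)G+\beta F_A$, where the local background $G$ gives positive weight to all $k$ components, and the anomaly $F_A\notin V$ has $\KL(F_A\|G)<\infty$. Then
\[
\KL(F_c\|G^*)\le\KL(F_c\|G)\le\beta\,\KL(F_A\|G).
\]
By Pinsker's inequality $G^*\to G$ as $\beta\to0$, so the weights of $G^*$ are positive for small $\beta$. For such a source, a library of benign spectra does not shorten the first-order delay. An observer who also knows the current weights, as a full survey would reveal them, can still be faster.

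Pinsker's inequality also gives $I\ge2\kappa^2$, where $\kappa$ is the KS distance from $F_c$ to the nearest probability measure in $V$. The delay is therefore at most $(1+o(1))\ell/(2\mu\kappa^2)$. This has the form of the guarantee of \citet{mars}, with the distance to a known background replaced by the distance to an unknown subspace.

The assumption $\PP(N_t\ge2)>0$ cannot be dropped when $k\ge2$. With one photon per step, the data are i.i.d.\ from $\EE F_1$ before the change and from $F_c$ after it. That law also arises under $H_2$, so no valid rule can detect the change, however long the history.

Theorem~\ref{thm:main} also covers a background that keeps fluctuating after the change, and a source whose strength passes through several levels as the detector drives by. Since the minimum defining $\cI$ is attained, $\cI>0$ exactly when the family $(P_g)$ has rank greater than $k$. Every such scenario is detected once its durations are multiplied by a large enough constant.

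\section{Discussion}

A detector needs neither a survey nor exchangeable data to have an exactly known false-alarm law. Under the mixture model it is enough to know the number of benign components, and the best first-order performance with this property is given by $\cI$. The general reason is Theorem~\ref{thm:exact}, which is not specific to mixtures.

The results have several limitations. Too large a value of $k$ keeps the calibration exact, but may hide a source, which could be a benign component not yet seen. The environment may not react to the measured energies, which excludes steering the detector by its own readings. The delay guarantees hold in probability, and we do not bound the expected delay. Finally, the pivotal rule relies on auxiliary randomization and on constants that may be very large, and we have not tested either rule on data. Finding a pivotal rule that is efficient at field sample sizes remains open.

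\begin{thebibliography}{99}\small
\bibitem[Bahadur and Raghavachari(1972)]{bahadur} R.~R. Bahadur and M.~Raghavachari. Some asymptotic properties of likelihood ratios on general sample spaces. \emph{Proc. Sixth Berkeley Symp.}, 1:129--152, 1972.
\bibitem[Bhattacharyya and Ramdas(2026)]{bhatt} S.~Bhattacharyya and A.~Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
\bibitem[Bilton et~al.(2019)]{bilton} K.~J. Bilton et al. Non-negative matrix factorization of gamma-ray spectra for background modeling, detection, and source identification. \emph{IEEE Trans. Nucl. Sci.}, 66:827--837, 2019.
\bibitem[Cohen and Rothblum(1993)]{cohen} J.~E. Cohen and U.~G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. \emph{Linear Algebra Appl.}, 190:149--168, 1993.
\bibitem[Diaconis and Sturmfels(1998)]{diaconis} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.}, 26:363--397, 1998.
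\bibitem[Fritz(2021)]{fritz} T.~Fritz. A generalization of Strassen's Positivstellensatz. \emph{Comm. Algebra}, 49:482--499, 2021.
\bibitem[Gordon and Pollak(1995)]{gordon} L.~Gordon and M.~Pollak. A robust surveillance scheme for stochastically ordered alternatives. \emph{Ann. Statist.}, 23:1350--1375, 1995.
\bibitem[Hoeffding(1965)]{hoeffding} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401, 1965.
\bibitem[Kong(2020)]{kong} Y.~Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. \emph{Proc. SODA}, 2020.
\bibitem[Kwon and Mbakop(2021)]{kwon} C.~Kwon and E.~Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. \emph{Ann. Statist.}, 49:2178--2205, 2021.
\bibitem[Lai(1998)]{lai} T.~L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44:2917--2929, 1998.
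\bibitem[Linnik(1968)]{linnik} Yu.~V. Linnik. \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, 1968.
\bibitem[Madrid Padilla et~al.(2016)]{mars} O.~H. Madrid Padilla, A.~Athey, A.~Reinhart and J.~G. Scott. Sequential nonparametric tests for a change in distribution: an application to detecting radiological anomalies. arXiv:1612.07867, 2016.
\bibitem[McCormack(2025)]{mccormack} A.~McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv preprint, 2025.
\bibitem[Nacu and Peres(2005)]{nacu} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115, 2005.
\bibitem[P\'olya(1928)]{polya} G.~P\'olya. \"Uber positive Darstellung von Polynomen. \emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, 73:141--145, 1928.
\bibitem[Saha and Ramdas(2026)]{saha} A.~Saha and A.~Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.
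\bibitem[Vovk et~al.(2003)]{vovk} V.~Vovk, I.~Nouretdinov and A.~Gammerman. Testing exchangeability on-line. \emph{Proc. ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of technical results}

We use two standard inequalities. First, let $x_1,\dots,x_n$ be independent on a finite alphabet, with average law $\bar r$ and empirical law $\hat p$. Then for every $p$,
\begin{equation}\label{eq:type}
\PP(\hat p=p)\le\exp\{-n\KL(p\|\bar r)\}.
\end{equation}
Indeed, the probability is zero unless $p\ll\bar r$. In that case $\prod_i(p/\bar r)(x_i)$ has mean at most one by the inequality of arithmetic and geometric means, and it equals $\exp\{n\KL(p\|\bar r)\}$ when $\hat p=p$.

Second, if $\PP_1\ll\PP_0$ and $\Lambda=\log(d\PP_1/d\PP_0)$, then for every event $A$ and every $c$,
\begin{equation}\label{eq:com}
\PP_1(A)\le\PP_1(\Lambda>c\ell)+\alpha^{-c}\,\PP_0(A).
\end{equation}
So $\PP_1(A)\to0$ whenever $\PP_0(A)=O(\alpha\ell)$ and $\Lambda/\ell$ converges in $\PP_1$-probability to a limit below one.

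\subsection*{Proof of Theorem \ref{thm:exact}}

For (b), the rejection probability is a polynomial in the parameter, so it equals $\alpha$ on all of $Z$. Take $r\in Z$ attaining $J(p)$. By the law of large numbers, the log-likelihood ratio of $p$ to $r$, divided by $\ell$, tends to $J(p)<1$. Now apply \eqref{eq:com}.

For (a), we first construct tests for one compact set $\cK\subset\{J>1\}$. Constants may depend on $\cK$, $Z$ and the weights. If $\alpha$ is not small enough for the construction, or some $n_g<\lambda_g\ell$, we take $\varphi\equiv\alpha$. Otherwise we put each sample in a uniformly random order and cut off disjoint pieces as described below. For i.i.d.\ data these pieces are independent.

\paragraph{Step 1: a conservative bet.}
By lower semicontinuity, there is $\varepsilon>0$ such that the open set $U=\{J>1+4\varepsilon\}$ contains $\cK$. A \emph{block} consists of $b_g=\lceil\lambda_gb\rceil$ observations from each sample, where $b$ is a large constant. Define a statistic of the block by
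\[
X=\tfrac14+\exp\{(1+3\varepsilon)b\}\,\mathbf 1\{\text{the empirical laws of the block lie in }U\}.
\]
For $r\in Z$, inequality \eqref{eq:type} bounds the probability of this event by a polynomial in $b$ times $\exp\{-(1+4\varepsilon)b\}$. For $p\in\cK$, the probability tends to one uniformly as $b\to\infty$, by Chebyshev's inequality. Hence we can fix $b$ so that $b_g<(1+\varepsilon)\lambda_gb$ for all $g$, and
\begin{equation}\label{eq:bet}
\EE_rX\le\tfrac12\quad(r\in Z),\qquad \EE_p\log X\ge(1+2\varepsilon)b\quad(p\in\cK).
\end{equation}
We use $K=\lceil\ell/((1+\varepsilon)b)\rceil$ blocks, with statistics $X_1,\dots,X_K$. This leaves at least a constant multiple of $\ell$ observations in each sample.

\paragraph{Step 2: a nonnegative estimate of the deficit.}
The deficit $u(r)=1-\EE_rX$ is a polynomial, and $u\ge1/2$ on $Z$. By Hilbert's basis theorem, $Z$ is cut out of $\Delta$ by finitely many polynomials. The sum $f$ of their squares vanishes on $Z$ and is positive on $\Delta\setminus Z$. The compact set $\{u\le1/4\}$ misses $Z$, so $u+Cf>0$ on all of $\Delta$ for some constant $C$.

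Any polynomial has an unbiased estimator based on $n$ observations from each sample, for $n$ at least its degree. It is obtained by replacing powers of probabilities with the corresponding ratios of falling factorials of the counts. This estimator differs by $O(1/n)$, uniformly, from the polynomial evaluated at the empirical laws. Applying this to $u+Cf$ with a large constant $n$ gives a bounded statistic $S$, computed from a further piece of the data, with
\[
S\ge0\quad\text{always},\qquad \EE_rS=u(r)\quad(r\in Z).
\]

\paragraph{Step 3: a gate of exactly known probability.}
Let $\hat f$ be an unbiased estimator of $f$ from a piece of constant size. Choose a constant $c>0$ with $|c\hat f|\le1/2$. For each of $K'=\lceil\sqrt\ell\,\rceil$ further pieces, toss a coin that lands heads with probability $1/2+c\hat f$. For $r\in Z$ these coins are independent and fair.

Put $\delta=\ell^{-2}$. Let $\zeta\in\{0,1\}$ be the outcome of the randomized upper-tail binomial test of size exactly $\delta$ applied to the coins. Then $\PP_r(\zeta=1)=\delta$ on $Z$. By Hoeffding's inequality, $\zeta=1$ whenever the fraction of heads exceeds $1/2+\sqrt{\log(1/\delta)/(2K')}$.

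\paragraph{Step 4: exact size.}
Put $M_0=\alpha/\delta$, which is less than one for small $\alpha$, and $M_i=M_{i-1}X_i$. Let $\sigma$ be the first $i$ with $M_i\ge1$, or $K$ if there is none. Define
\[
\chi=\mathbf 1\{M_\sigma\ge1\},\qquad Y=M_\sigma+S\sum_{i=1}^{\sigma}M_{i-1}.
\]
We have $M_\sigma=M_0+\sum_{i=1}^K\mathbf 1\{i\le\sigma\}M_{i-1}(X_i-1)$, and $\mathbf 1\{i\le\sigma\}M_{i-1}$ depends only on the blocks before the $i$th. Therefore
\[
\EE_rM_\sigma=M_0-u(r)\,\EE_r\sum_{i=1}^{\sigma}M_{i-1}.
\]
Since $S$ is independent of the blocks, $\EE_rY=M_0$ for every $r\in Z$. Also $M_{i-1}<1$ for $i\le\sigma$, so
\[
0\le Y-\chi\le\max X+K\max S=O(\ell).
\]
We reject with probability
\[
\zeta\chi+(1-\zeta)\,\frac{\delta}{1-\delta}\,(Y-\chi),
\]
which lies in $[0,1]$ for small $\alpha$. The gate is independent of $(\chi,Y)$. Thus for $r\in Z$ the rejection probability is
\[
\delta\,\EE_r\chi+\delta\,\EE_r(Y-\chi)=\delta M_0=\alpha .
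\]
Let $\varphi$ be the average of this test over the random orders and the auxiliary coins. It has the same size and depends on the data only through $\hat p$.

\paragraph{Step 5: power.}
Fix data with $\hat p\in\cK$. Under the random order, any two pieces have a joint law within $O(1/\ell)$ in total variation of two independent i.i.d.\ samples from $\hat p$. The statistics $\log X$ and $\hat f$ are bounded. By Chebyshev's inequality,
\[
K^{-1}\sum_{i\le K}\log X_i-\EE_{\hat p}\log X\to0,\qquad
(\text{fraction of heads})-\tfrac12-cf(\hat p)\to0,
\]
in probability, uniformly in $n$ and $\hat p$. By \eqref{eq:bet} and the choice of $K$, it follows that $\sum_i\log X_i\ge\ell$ with probability tending to one. On that event $M_K\ge1$, and so $\chi=1$. Since $\cK$ misses $Z$, we have $\min_\cK f>0$, and so $\zeta=1$ with probability tending to one. Hence $\varphi\to1$ uniformly.

Finally, let $\cK_i$ be the set of points at distance at least $1/i$ from the closed set $\{J\le1\}$. Every compact subset of $\{J>1\}$ lies in some $\cK_i$. Use the test built for $\cK_{i(\alpha)}$, where $i(\alpha)\to\infty$ slowly enough that its infimum over $\cK_{i(\alpha)}$ and $n_g\ge\lambda_g\ell$ still tends to one. \qed

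\subsection*{Four lemmas}

\begin{lemma}\label{lem:polar}
Let $C_g$ be convex sets of laws. Let $\varphi$ be invariant under permutations within each sample, and suppose that $\EE_r\varphi=\alpha$ for all $r\in\prod_gC_g$. Then $\EE\varphi=\alpha$ also when the observations are independent and the $i$th observation of sample $g$ has its own law $r_{g,i}\in C_g$.
\end{lemma}

\begin{proof}
For positive numbers $z_{g,i}$, apply the hypothesis to $r_g=\sum_iz_{g,i}r_{g,i}/\sum_iz_{g,i}$. Clearing denominators gives the polynomial identity
\[
\sum_x\varphi(x)\prod_g\prod_{j=1}^{n_g}\Big(\sum_{i=1}^{n_g}z_{g,i}\,r_{g,i}(x_{g,j})\Big)=\alpha\prod_g\Big(\sum_{i=1}^{n_g}z_{g,i}\Big)^{n_g}.
\]
By the invariance of $\varphi$, the coefficient of $\prod_{g,i}z_{g,i}$ on the left is $(\prod_gn_g!)\,\EE\varphi$. On the right it is $(\prod_gn_g!)\,\alpha$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $G_1,\dots,G_k$ be linearly independent probability measures with span $V$. Let $R$ be a probability law on $\Omega^m$ whose sections lie in $V$.
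\begin{enumerate}
\item[\textup{(i)}] If $R$ is exchangeable, then $R=\sum_ic_iH_i^{\otimes m}$ for finitely many mixtures $H_i$ of $G_1,\dots,G_k$ and real numbers $c_i$ with sum one.
\item[\textup{(ii)}] For every probability measure $F$, we have $\KL(F^{\otimes m}\|R)\ge m\min_G\KL(F\|G)$, where $G$ ranges over the probability measures in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose simple functions $\psi_1,\dots,\psi_k$ such that $\int\psi_a\,dG_b$ is one if $a=b$ and zero otherwise. Every $H\in V$ equals $\sum_a(\int\psi_a\,dH)G_a$. Applying this in each coordinate in turn gives
\[
R=\sum_{a_1,\dots,a_m}\Big(\int\psi_{a_1}\otimes\dots\otimes\psi_{a_m}\,dR\Big)\,G_{a_1}\otimes\dots\otimes G_{a_m}.
\]
If $R$ is exchangeable, this tensor is symmetric. The powers $H^{\otimes m}$ of mixtures span the symmetric tensors, because a homogeneous polynomial that vanishes on the simplex is zero. Comparing total masses completes (i).

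The same expansion shows that, under $R$, the conditional law of each coordinate given the earlier ones almost surely lies in $V$. The chain rule for relative entropy gives (ii).
\end{proof}

\begin{lemma}\label{lem:compact}
The minima defining $\cI$ and $\cI_+$ are attained. Moreover:
\begin{enumerate}
\item[\textup{(i)}] The corresponding minima for laws binned at level $d$, using only groups with $m_g\le d$, increase to $\cI$ and $\cI_+$ as $d\to\infty$.
\item[\textup{(ii)}] As $\theta_1\to\infty$, $\cI$ increases to the minimum of $\sum_g\lambda_g\KL(P_g\|R_g)$ over those $R\in\cR$ with $R_g=P_g$ for all groups of the first stretch. An empty minimum is $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying one measurable map to every photon preserves membership of $\cR$ and of $\cR_+$, and does not increase relative entropy. The map from an energy to its binary digits has a measurable left inverse. So all the minima are unchanged if we replace $\Omega$ by $\{0,1\}^{\mathbb N}$, where the bins become cylinder sets. On this space, the families of laws form a compact set under convergence of cylinder probabilities.

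The set $\cR_+$ is compact, being a continuous image of the compact set of parameters $(G_a,\Pi_g)$. To treat $\cR$, note that every section is a total-variation limit of sections through finite unions of cylinders. Also, finitely many linearly independent measures remain independent after a small perturbation, and after sufficiently fine binning. So a family has rank at most $k$ exactly when all its finite binned subfamilies do. This is the vanishing of minors, so $\cR$ is closed.

On a compact set, the minima of an increasing sequence of lower semicontinuous functions are attained and increase to the minimum of the limit, which is also attained. The binned objectives are lower semicontinuous and increase to $\sum_g\lambda_g\KL(P_g\|R_g)$. Every binned family comes from a full one: put the mass of each bin at one of its points, and give each omitted group the law $G^{\otimes m_g}$, where $G$ is a one-photon marginal of a retained group. This proves attainment and (i). The same principle, applied as $\theta_1$ increases, proves (ii).
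\end{proof}

\begin{lemma}\label{lem:pilot}
Fix $j$ and a data sequence. Consider the groups of the first $j$ designs at the steps in $(n-L,n]$. In all of those that contain at least $\lambda_g\ell$ steps, the pilots form a fraction $o(1)$, and the empirical laws of the pilots and of the non-pilots are within $o(1)$ of that of the whole group. This holds with probability tending to one, uniformly in $n$ and the data. Consequently $\epsilon_j(\alpha)\to0$.
\end{lemma}

\begin{proof}
Put $\rho=\ell^{-1/2}$. Suppose that a group has $n_g\ge\lambda_g\ell$ steps, of which $n_x$ fall in cell $x$. The number of pilots in that cell is Binomial$(n_x,\rho)$. By Bernstein's inequality, it differs from $\rho n_x$ by more than $\ell^{-1/8}\rho n_g$ with probability at most $2\exp(-c\ell^{1/4})$, for some constant $c>0$. There are boundedly many groups and cells, and $L=O(\ell)$ steps. A union bound gives the first claim.

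On this event, for small $\alpha$, the non-pilot empirical laws of any ready design are at distance at least $\eta$ from $\{J\le1\}$. By Theorem~\ref{thm:exact}(a), its test then rejects with probability $1-o(1)$, uniformly. At most one trial is held in $(n-L,n]$, and $\alpha L\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).}
Condition on the environment, the pilot marks and the pilot energies. These determine the times of all trials, their designs, and the steps that they use. A trial at $t$ uses non-pilot steps in $(t-L,t]$, and trials are at least $L$ steps apart. Different trials therefore use disjoint steps, and the alarms are conditionally independent.

It remains to show that a trial raises an alarm with probability $\alpha$. Let $V_d$ be the span of the binned spectra, which has dimension at most $k$. Let $C_g$ be the convex set of binned laws of $m_g$ photons whose sections lie in $V_d$. Then $\prod_gC_g\subset Z$, and each step $s$ in group $g$ has binned law in $C_g$, since its law is $F_s^{\otimes m_g}$. Theorem~\ref{thm:exact}(a) and Lemma~\ref{lem:polar} give $\EE\varphi=\alpha$.

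\paragraph{Part (b).}
We first find a design that is ready at $s_Q$ with probability tending to one. By Lemma~\ref{lem:compact}(i), there is a level $d$ at which the binned minimum exceeds one. Use this level and the scenario's groups with $m_g\le d$, and let $p$ be the family of binned laws $P_g$. Give the groups rational weights $\lambda_g'<\lambda_g$, so close to $\lambda_g$ that still $J(p)>1$. Choose a rational $\eta>0$ such that $p$ is at distance at least $4\eta$ from $\{J\le1\}$.

Seen backwards from $s_Q$ and divided by $\ell$, each stretch converges to an interval. Choose $E_g$ in the interior of the interval of its stretch, omitting only a small length. If the omitted length is small enough, the following hold at step $s_Q$ with probability tending to one. Each group of the design has at least $(\lambda_g+\lambda_g')\ell/2$ steps, and its empirical law is within $\eta$ of $p_g$. By the first part of Lemma~\ref{lem:pilot}, the design is then ready with probability tending to one.

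This design is among the first $j$ for all small $\alpha$. When it is ready at $s_Q$, either a trial is held at $s_Q$, or one was held in $(s_Q-L,s_Q)$. By part (a), the probability of any alarm in $(s_Q-L,v]$ is at most $\alpha L$. In view of \eqref{eq:eps}, there is an alarm in $(v,s_Q]$ with probability at least $1-\epsilon_j(\alpha)-o(1)$.

\paragraph{Part (c).}
Let $R\in\cR$ attain $\cI$. Averaging each $R_g$ over permutations of the photons does not increase the rank. By convexity and the exchangeability of $P_g$, it does not increase the objective either. So we may take each $R_g$ exchangeable. Sections are nonnegative measures, so their span has a basis of at most $k$ probability measures. By Lemma~\ref{lem:tensor}(i), each $R_g$ is a real linear combination, with coefficients summing to one, of powers of mixtures of this basis.

Let $\PP_0$ be the independent version of the scenario with $R_g$ in place of $P_g$. Given the counts, the probability of an alarm at step $t\le s_Q$ is multilinear in the laws of the steps. Under $\PP_0$ it is therefore a linear combination, with coefficients summing to one, of alarm probabilities under environments in $H_k$ with those counts. For a pivotal rule these probabilities are all equal and at most $\alpha$. Hence
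\[
\PP_0(\text{alarm in }(0,s_Q])\le\alpha s_Q=O(\alpha\ell).
\]
Within each stretch, the log-likelihood ratio $\Lambda$ of the scenario to $\PP_0$ is a sum of i.i.d.\ integrable terms. So $\Lambda/\ell\to\cI<1$, and \eqref{eq:com} applies. \qed

\subsection*{Proof of Theorem \ref{thm:valid}}

Fix an environment in $H_k$. The average binned laws of the groups in Section~\ref{sec:glr} form a family of the type \eqref{eq:mix}. By \eqref{eq:type} and independence, each array of cell counts has probability at most $\exp(-W_t)$, where $W_t$ is evaluated at that array. There are at most $d^32^{d^2}$ cells, each with a count between $0$ and $h$. A union bound over the arrays that satisfy \eqref{eq:glr} gives $\PP(a_t=1)\le\exp(-\ell)=\alpha$.

Now let $\cI_+>1$. By Lemma~\ref{lem:compact}(i), the binned minimum exceeds one at some fixed level $d_0$. Since $d\to\infty$, the windows at step $s_Q$ eventually cover $(s_0,s_Q]$. Those that lie entirely within a stretch cover all but $2h=o(\ell)$ of its steps.

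Take a family that attains $W_{s_Q}$. Discard the other windows and all counts that do not belong to a group of the scenario with $m_g\le d_0$. Coarsen the bins to level $d_0$, and pool the windows within each stretch. These operations preserve the form \eqref{eq:mix}. By data processing and joint convexity, they do not increase the objective. The pooled empirical laws converge to the binned $P_g$, and the pooled sizes divided by $\ell$ converge to $\lambda_g$. Lower semicontinuity gives a constant $c>1$ such that $W_{s_Q}\ge c\ell$ with probability tending to one. The threshold in \eqref{eq:glr} is $(1+o(1))\ell$, so an alarm is raised.

If $\cI_+<1$, let $R\in\cR_+$ attain the minimum. The independent version with $R_g$ in place of $P_g$ arises from a random environment in $H_k$: given $N_t=m$ in stretch $q$, draw $w_t$ from $\Pi_{q,m}$. Under that law, a valid rule raises an alarm by $s_Q$ with probability at most $\alpha s_Q$. Apply \eqref{eq:com} as before. \qed

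\subsection*{Proof of Corollary \ref{cor:oracle}}

Fix $\theta>1/(\mu I)$ and $\theta_1>0$. Since $v/\ell\to\infty$, the data follow a scenario with two stretches: the last $\lfloor\theta_1\ell\rfloor$ steps up to $v$, and the next $\lfloor\theta\ell\rfloor$ steps.

Take $m\ge2$ with $\PP(N_t=m)>0$. The sections of $P_{1,m}$ include the measures
\[
\sum_{a,b}\EE[w_{t,a}w_{t,b}]\,G_b(B')\,G_a,\qquad B'\subset\Omega\text{ Borel}.
\]
The vectors $(G_b(B'))_b$ span $\mathbb R^k$ and $\EE[w_tw_t^\top]$ is nonsingular, so these sections span $V$. Thus any $R\in\cR$ that agrees with $P$ on the first stretch has all its sections in $V$. By Lemma~\ref{lem:tensor}(ii), its objective is at least
\[
\theta\sum_m\PP(N_t=m)\,mI=\theta\mu I>1 .
\]
By Lemma~\ref{lem:compact}(ii), $\cI>1$ for large $\theta_1$. Theorem~\ref{thm:main}(b) then gives $\PP(\tau-v\le\theta\ell)\to1$.

For the lower bounds, let $0<\theta<1/(\mu I)$, so that $I<\infty$. Let $\PP_0$ be the law in which the spectrum after $v$ is $G^*$ instead of $F_c$. The log-likelihood ratio of the data up to step $v+\lfloor\theta\ell\rfloor$, divided by $\ell$, tends to $\theta\mu I<1$. Under $\PP_0$, an alarm occurs in $(v,v+\theta\ell]$ with probability at most $\alpha\theta\ell$. For the proposed rule this follows from Theorem~\ref{thm:main}(a), since $G^*\in V$. For the informed rules it follows from their false-alarm constraint, since $G^*$ is then assumed to be a mixture. In both cases \eqref{eq:com} gives $\PP(\tau-v\le\theta\ell)\to0$. \qed

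\end{document}
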